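\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ba}{\mathbf a}

\begin{document}

\title{Gaussian mixtures on unstable manifolds: filtering a deterministic chaotic signal at the Monte Carlo rate, uniformly in time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Particle filters collapse when the signal has no noise. The usual remedy is to spread each particle into a Gaussian measure, but this changes the model. We construct a mixture approximation whose components lie on unstable manifolds and are weighted so that the spreading leaves the filter exactly invariant. For every mixing hyperbolic attractor observed in noise, its mean square error with $n$ components is of order $1/n$, uniformly in time. The error satisfies a central limit theorem, the likelihood is estimated without bias, and the expected cost of each step is of order $n$. We also show that ordinary Gaussian spreading cannot attain this rate in general, whatever fixed covariance is used.
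\end{abstract}

\section{Introduction}

In stochastic filtering one wants to recover the current state of a system, the \emph{signal} $X$, from a noisy record $Y$ of its past. The answer is the conditional law $\pi_k$ of $X_k$ given the observations up to time $k$. Outside a few special models $\pi_k$ must be computed numerically. Since observations keep arriving, both the error and the cost per observation should stay bounded as $k$ grows.

Gaussian mixture approximations replace the $n$ point masses of a particle filter by Gaussian measures, called generalised particles. Crisan and Li gave a rigorous scheme of this kind in \cite{CL1} and proved a central limit theorem for it in \cite{CL2}. With variances of order $n^{-1/2}$, its mean square error on a fixed time interval is of order $1/n$, as it is for point masses. This leaves the question of what can be gained by spreading the particles. The question is sharpest for a deterministic chaotic signal, which is the ``perfect model'' setting of data assimilation. Copies of a point mass then never separate, and the classical particle filter collapses onto one trajectory. In practice Gaussian noise is added to the particles \cite{Lingala,Carrassi}. Too much noise biases the filter, and too little does not prevent the collapse.

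Time-uniform results for particle filters go back to Del Moral and Guionnet \cite{DG}. They were extended by Le Gland and Oudjane \cite{LO}, van Handel \cite{vH} and Whiteley \cite{Wh}, among others. These results rely on randomness in the signal. For chaotic maps, stability of the exact filter was proved by Br\"ocker and Del Magno \cite{BD} in the expanding case, and by Olja\v ca, Kuna and Br\"ocker \cite{OKB} for hyperbolic attractors. The latter is the work closest to ours, and names time-uniform approximation as a motivation; see also Crisan and Ghil \cite{CG}. However, it concerns regular initial densities, and stability fails for the atomic measures that a particle method produces. There is a parallel difficulty with the likelihood of such a model. Maximum likelihood estimation is consistent \cite{MMNP}, but chaotic likelihoods are notoriously hard to work with \cite{Berliner,DS}.

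To our knowledge, no Monte Carlo filter for a deterministic chaotic signal has been shown to attain the rate $n^{-1/2}$ uniformly in time. We construct one for the mixing hyperbolic attractors.

\subsection{Contribution of the paper}

The signal is $X_{k+1}=T(X_k)$ on a mixing hyperbolic attractor. The observations may be, for instance, $Y_k=h(X_k)+W_k$ with Gaussian noise of any positive size. No observability is assumed. The precise assumptions are in Section 2. Let $\rho_k$ be the unnormalised filter, so that $\rho_k(\one)$ is the likelihood of the data. Let $\pi^n_k$ and $\rho^n_k$ be the approximations with $n$ particles defined in Section 3. We write $\E_Y$ for expectation given all the observations, and $\|\varphi\|$ for the bounded Lipschitz norm.

\begin{theorem}\label{thm.main}
Suppose that Assumptions (A) and (B) hold. There are random variables $\Xi_k$, determined by the observations, with $\sup_k\E[\Xi_k^q]<\infty$ for every $q\geq1$, such that the following hold for all $n\geq3$, $k\geq0$ and bounded Lipschitz $\varphi$.
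\begin{itemize}
\item[(a)] $\big(\E_Y|\pi^n_k(\varphi)-\pi_k(\varphi)|^q\big)^{1/q}\leq C_q\,\Xi_k\|\varphi\|/\sqrt n$ for every $q\geq1$. In particular,
\[
\sup_{k\geq0}\E\big|\pi^n_k(\varphi)-\pi_k(\varphi)\big|^2\leq\frac{C\|\varphi\|^2}{n}.
\]
\item[(b)] Given the observations, $\sqrt n\,(\pi^n_k(\varphi)-\pi_k(\varphi))$ converges in distribution as $n\to\infty$ to a centred normal variable. Its variance, given in \eqref{eq.variance}, lies between $\mathrm{Var}_{\pi_k}(\varphi)$ and $\Xi_k^2\|\varphi\|^2$.
\item[(c)] $\E_Y[\rho^n_k(\varphi)]=\rho_k(\varphi)$, and $\E_Y[\rho^n_k(\one)^2]\leq\rho_k(\one)^2\exp\big(\frac1n\sum_{p=0}^k\Xi_p\big)$.
\item[(d)] Step $k$ can be carried out exactly. Given the observations, its expected number of operations is at most $n\,\Xi_k$.
\end{itemize}
\end{theorem}

An operation is an elementary real-number operation, a random draw, or an evaluation of $T$, $T^{-1}$, $DT$ or the likelihood of one observation. The invariant manifolds are not assumed to be known. The algorithm uses only a finite list of constants attached to $T$; see Section 6.

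\begin{remark}
Take $n$ proportional to $k$. By (c) and (d), the likelihood of $k$ observations is estimated without bias at expected cost $O(k^2)$, with a relative variance that is bounded in probability. The theorem also applies to the deterministic weights $e^{V(X_j)}$, with $V$ Lipschitz, that arise in large deviation computations.
\end{remark}

The next result shows that a new construction is needed. It concerns the \emph{flat schemes} defined in the Appendix, in which particles are spread by $\mathcal N(0,\Omega)$ and resampled by any unbiased rule. The correction step of \cite{CL1,CL2} has this form when the signal has no noise.

\begin{proposition}\label{prop.flat}
For every even $d$ there is a model on the torus $\mathbb T^d$ satisfying (A) and (B) with the following property. Every flat scheme $\eta^n$ with $n$ particles, and with any covariance $\Omega=\Omega(n)$, satisfies
\[
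\sup_{k\geq0}\ \sup_{\|\varphi\|\leq1}\E\big|\eta^n_k(\varphi)-\pi_k(\varphi)\big|^2\geq c_d\,n^{-141/d},\qquad c_d>0.
\]
\end{proposition}

The construction rests on one observation. Although $\pi_k$ is usually singular, the ratio of its conditional densities at two nearby points of one unstable manifold is an explicit, geometrically convergent product. A particle can therefore be spread along that manifold, by an amount independent of $n$, with an exact correction. The main work is to prove that the resulting dynamics is stable from \emph{every} initial measure, atomic or not.

Several ingredients are known. Moves that preserve the target are due to Gilks and Berzuini \cite{GB}, and their description by backward kernels to Del Moral, Doucet and Jasra \cite{DDJ}. Our rejection step is that of the alive particle filter \cite{alive}, and Section 5 follows the standard analysis in \cite{DM}. Regular measures on pieces of unstable manifolds are a basic tool in dynamics \cite{Dolg}. Unstable directions are used in data assimilation \cite{Carrassi}, and proposals scaled to the expansion rate are used to sample chaotic trajectories \cite{LLA}. Derivatives of conditional densities along unstable manifolds are computed in \cite{SW}, and have been proposed for filtering in \cite{APS}.

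The paper is organised as follows. Section 2 states the model and the facts about attractors that we use. Section 3 defines the approximation. Section 4 proves its stability, and Section 5 deduces parts (a)--(c) of Theorem \ref{thm.main}. Section 6 proves part (d), and Section 7 concludes. Proposition \ref{prop.flat} is proved in the Appendix.

\subsection{Notations}
\begin{itemize}
\item $\mathbb M$ -- the space $\mathbb R^d$ or the flat torus $\mathbb T^d$. Differences of nearby points are vectors in $\mathbb R^d$.
\item $\|\varphi\|$ -- the sum of the supremum norm and the Lipschitz constant of $\varphi:\mathbb M\to\mathbb R$.
\item $\|Z\|_q$ -- the $L^q$ norm of a random variable $Z$.
\item $d_u$, $m$ -- the intrinsic distance and the volume on an unstable manifold. Between different unstable manifolds, $d_u=\infty$.
\item $B_u(x,s)$ -- the ball $\{y:d_u(x,y)\leq s\}$. We put $A_sf(x)=\int_{B_u(x,s)}f\,dm$.
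\item $P_x$ -- the orthogonal projection onto the unstable space $E^u_x$.
\item $C,c$ -- positive constants that may change from line to line. They never depend on $n$, on time or on the observed values. The constants $C_1,C_2$ depend on $T$ only.
\item Two quantities are \emph{within a factor $K$} if each is at most $K$ times the other.
\end{itemize}

\section{The Filtering Problem and Key Results}

The signal evolves by $X_{k+1}=T(X_k)$, and only its initial value is random.

\begin{assumption}[A]
$T$ is a $C^2$ diffeomorphism from an open subset of $\mathbb M$ onto its image. There is a relatively compact open set $O$ with $T(\overline O)\subset O$ such that $T$ is topologically mixing on $\Lambda=\bigcap_{k\geq0}T^k(O)$. On $\Lambda$ there is a continuous invariant splitting $\mathbb R^d=E^u_x\oplus E^s_x$, with $\dim E^u_x\geq1$, and for some $\lambda\in(0,1)$,
\[
\|DT^{-j}|E^u_x\|\leq C\lambda^j,\qquad\|DT^{j}|E^s_x\|\leq C\lambda^j,\qquad j\geq0.
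\]
The law of $X_0$ is $\pi_0=g_0\mu$, where $\mu$ is the Sinai--Ruelle--Bowen measure of $\Lambda$.
\end{assumption}

Examples include all $C^2$ Anosov diffeomorphisms of tori and the Smale--Williams solenoid. The choice $g_0=1$ gives the stationary signal considered in \cite{OKB}.

The observations $Y_1,Y_2,\ldots$ are conditionally independent given the signal, and $g_k(x)$ is the likelihood of $Y_k$ given $X_k=x$. By Bayes' formula and the invariance of $\mu$,
\begin{equation}\label{eq.bayes}
\pi_k=\frac{\rho_k}{\rho_k(\one)},\qquad\rho_k(dx)=\prod_{j=0}^kg_{k-j}(T^{-j}x)\,\mu(dx).
\end{equation}

\begin{assumption}[B]
For $k\geq0$, the function $\log g_k$ has Lipschitz constant at most $\ell_k$, where $\ell_k\geq1$ is known at time $k$. Moreover $\ell_k\leq\ell_k^*$, where the $\ell^*_k$ are independent and identically distributed and $\E e^{t\ell^*_0}<\infty$ for every $t$.
\end{assumption}

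If $Y_k=h(X_k)+W_k$, with $h$ bounded and Lipschitz and $W_k$ independent copies of a nondegenerate Gaussian vector, we can take $\ell_k=C(1+|Y_k|)$. Continuous observations $dY=h(X)\,dt+dW$ of a periodically forced equation $\dot X=f(t,X)$ are also covered when $f,h\in C_b^2$. There $T$ is the period map, and integration by parts gives $\ell_k=C(1+\sup_{k-1\leq s\leq k}|Y_s-Y_{k-1}|)$. We use only \eqref{eq.bayes} and (B), so the data need not come from the model.

For $j<0$ put $g_j=1$ and $\ell_j=1$. Define
\[
a_k=\sum_{j\geq0}\lambda^{j/2}\ell_{k-j}=\ell_k+\sqrt\lambda\,a_{k-1},\qquad J(x)=|\det(DT|E^u_x)|.
\]

We need three classical results. For (H1) see \cite[Theorem 6.2]{Shub}, and for (H2) see \cite{Young} and \cite[Section 6]{LY}. Statement (H3) combines Markov partitions with the Ruelle--Perron--Frobenius theorem for the reversed shift \cite[Chapters 1, 3 and 4]{Bowen}.

\begin{theorem}\label{thm.classical}
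Under Assumption (A) the following hold.
\begin{itemize}
\item[(H1)] $\Lambda$ is partitioned into unstable manifolds, or \emph{leaves}. They are tangent to $E^u$ and are permuted by $T$. For some $r_0>0$, each $x$ has a neighbourhood in its leaf of the form
\[
\mathcal W_x=\{x+v+\psi_x(v):v\in E^u_x,\ |v|\leq r_0\},
\]
where $\psi_x$ takes values in $(E^u_x)^\perp$, $\psi_x(0)=0$, $D\psi_x(0)=0$ and $\|D^2\psi_x\|\leq C$. These graphs depend continuously on $x$ in the $C^1$ topology.
\item[(H2)] $\mu$ is invariant and has support $\Lambda$. In a local product box, its conditional measures on the local leaves have positive densities with respect to $m$. The density at $y$ divided by the density at $x$ is $\prod_{j\geq1}J(T^{-j}x)/J(T^{-j}y)$.
\item[(H3)] For every $\epsilon>0$ there are a mixing two-sided subshift of finite type $(\Sigma,S)$, an invariant probability $\nu$ on $\Sigma$, a number $\vartheta\in(0,1)$, and a map $\chi:\Sigma\to\Lambda$ with $\chi\circ S=T\circ\chi$ and $\chi_*\nu=\mu$, such that:
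\begin{itemize}
\item[(i)] $|\chi(s)-\chi(s')|\leq C\vartheta^j$ if $s_i=s_i'$ for $|i|\leq j$;
\item[(ii)] $d_u(\chi(s),\chi(s'))\leq\epsilon$ if $s_i=s_i'$ for $i\leq0$;
\item[(iii)] under $\nu$, the conditional probability of $s_0$ given $(s_i)_{i<0}$ is $e^{\phi((s_i)_{i\leq0})}$. Here $\phi$ is bounded and varies by at most $C\vartheta^j$ among sequences that agree on $[-j,0]$.
\end{itemize}
\end{itemize}
\end{theorem}

We take $r_0$ so small that the graphs in (H1) have slope at most $1/10$, and each ball $B_u(x,r_0)$ lies in a local leaf of one of finitely many boxes. By (A) and (H1),
\begin{equation}\label{eq.contract}
d_u(T^{-j}x,T^{-j}y)\leq C\lambda^jd_u(x,y),
\end{equation}
and $\log J$ is Lipschitz along leaves. For $d_u(x,y)\leq r_0$ we may therefore define
\begin{equation}\label{eq.Delta}
\Delta_k(x,y)=\prod_{j\geq1}\frac{J(T^{-j}x)}{J(T^{-j}y)}\ \prod_{j=0}^k\frac{g_{k-j}(T^{-j}y)}{g_{k-j}(T^{-j}x)},\qquad\text{and}\qquad|\log\Delta_k(x,y)|\leq Ca_k.
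\end{equation}

\begin{lemma}\label{lem.transport}
Let $F(x,y)\geq0$ be measurable and vanish when $d_u(x,y)>r_0$. Then
\[
\int\pi_k(dx)\int\Delta_k(x,y)F(x,y)\,m(dy)=\int\pi_k(dy)\int F(x,y)\,m(dx).
\]
\end{lemma}
\begin{proof}
After splitting the range of $x$ into finitely many pieces, we may assume that $F(x,y)$ vanishes unless $x$ and $y$ lie on the same local leaf of one fixed box. By (H2) and \eqref{eq.bayes}, the conditional density $p$ of $\pi_k$ on such a leaf satisfies $p(y)=\Delta_k(x,y)p(x)$. Both sides are therefore the integral, over the local leaves, of $\iint p(y)F(x,y)\,m(dx)\,m(dy)$.
\end{proof}

\section{Gaussian Mixtures Approximation on Unstable Manifolds}

Fix a radius $r>0$, small in terms of $T$ only, and any $\omega>0$. On each $E^u_y$ consider the truncated Gaussian probability density
\[
\kappa(v)\propto\big(e^{-|v|^2/2\omega}-e^{-r^2/2\omega}\big)_+.
\]
Let $\Gamma_y$ be the law of $y+v+\psi_y(v)$ when $v$ has density $\kappa$. This is a Gaussian measure bent along the leaf of $y$. Its density with respect to $m$ is
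\[
\gamma(y,x)=\kappa(P_y(x-y))\,|\det(P_y|E^u_x)|\quad\text{for }x\in\mathcal W_y,
\]
and zero elsewhere. In particular,
\begin{equation}\label{eq.gamma}
c\,1_{\{d_u(x,y)\leq r/2\}}\leq\gamma(y,x)\leq C\,1_{\{d_u(x,y)\leq2r\}}.
\end{equation}
The \emph{generalised particle} with centre $x$ at time $k$ is the finite positive measure
\[
K_k(x,dy)=\Delta_k(x,y)\,\gamma(y,x)\,m(dy).
\]
Transporting it by $T$ and weighting it by the next observation gives the kernel
\[
Q_{k+1}\varphi(x)=\int K_k(x,dy)\,g_{k+1}(Ty)\,\varphi(Ty).
\]

\textbf{Initialisation}: Draw $n$ independent points from $\pi_0$. Let $\pi^n_0$ be their empirical measure, and put $\bar\pi^n_0=\pi_0$ and $\xi^n_0=1$.

\textbf{Recursion}: Replace each of the $n$ points of $\pi^n_k$ by its generalised particle, and apply the signal map and Bayes' formula. The result is the mixture
\[
\bar\pi^n_{k+1}(\varphi)=\frac{\pi^n_k(Q_{k+1}\varphi)}{\pi^n_k(Q_{k+1}\one)}.
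\]

\textbf{Correction}: We draw $n$ points from this mixture by rejection. Each point $x$ of $\pi^n_k$ carries a rough position $\hat x$, and a subspace $\hat E$ with orthogonal projection $\hat P$, such that
\begin{equation}\label{eq.rough}
|\hat x-x|\leq r,\qquad\|\hat P-P_x\|\leq r.
\end{equation}
Let $B$ be the ball of radius $3r$ about the origin of $\hat E$, and let $|B|$ be its volume. For small $r$, the map $y\mapsto\hat P(y-\hat x)$ is a diffeomorphism onto $B$ from a set $\mathcal D$ with $B_u(x,2r)\subset\mathcal D\subset B_u(x,5r)$.

In one \emph{trial}, pick $x$ uniformly among the $n$ points and $w$ uniformly in $B$. Let $y\in\mathcal D$ be the point with $\hat P(y-\hat x)=w$. Accept $Ty$ with probability $G/M_{k+1}$, where
\begin{equation}\label{eq.weight}
G=\frac{|B|\,\gamma(y,x)}{|\det(\hat P|E^u_y)|}\,\Delta_k(x,y)\,g_{k+1}(Ty),\qquad M_{k+1}=g_{k+1}(0)\,e^{C_0a_{k+1}}.
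\end{equation}
By \eqref{eq.Delta}, a large constant $C_0$ ensures that $G\leq M_{k+1}$. Repeat independent trials until $n$ points have been accepted, and let $N_{k+1}$ be the number of trials. Let $\pi^n_{k+1}$ be the empirical measure of the accepted points, and put
\[
\xi^n_{k+1}=\xi^n_k\,M_{k+1}\frac{n-1}{N_{k+1}-1}.
\]
The unnormalised approximation is $\rho^n_k=\xi^n_k\pi^n_k$.

\medskip
A change of variables shows that the mean of $G\varphi(Ty)$ over $w$ is $Q_{k+1}\varphi(x)$. Condition on the observations and on the algorithm up to time $k$. The accepted points are then independent with law $\bar\pi^n_{k+1}$, and they are independent of $N_{k+1}$. The latter is negative binomial with success probability
\begin{equation}\label{eq.accept}
\alpha_{k+1}=\pi^n_k(Q_{k+1}\one)/M_{k+1}\geq e^{-Ca_{k+1}}.
\end{equation}

For $p\leq k$ define
\[
\bar Q_{p,k}=\frac{\rho_p(\one)}{\rho_k(\one)}\,Q_{p+1}\cdots Q_k,\qquad R(z,\cdot)=\Gamma_{T^{-1}z},
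\]
where $\bar Q_{k,k}$ is the identity. The Markov kernel $R$ depends neither on time nor on the data. The next lemma says that it is the time reversal of the mixture dynamics.

\begin{lemma}\label{lem.dual}
For bounded measurable $f,\varphi$ and $0\leq p\leq k$,
\begin{equation}\label{eq.dual}
\pi_p(f\,\bar Q_{p,k}\varphi)=\pi_k(\varphi\,R^{k-p}f).
\end{equation}
In particular $\rho_kQ_{k+1}=\rho_{k+1}$ and $\pi_p\bar Q_{p,k}=\pi_k$.
\end{lemma}
\begin{proof}
We may take $f,\varphi\geq0$. Apply Lemma \ref{lem.transport} with $F(x,y)=f(x)\gamma(y,x)(g_{k+1}\varphi)(Ty)$. Together with \eqref{eq.bayes}, this gives
\[
\rho_k(f\,Q_{k+1}\varphi)=\int\rho_k(dy)\,(g_{k+1}\varphi)(Ty)\,\Gamma_y(f)=\rho_{k+1}(\varphi\,Rf).
\]
Iterate and normalise. The last two claims are the case $f=\one$.
\end{proof}

\subsection*{Discussion on the parameter $\omega$}
In \cite{CL2} the spreading creates a bias of the order of the variance, so the variance must vanish as $n$ grows. Lemma \ref{lem.dual} shows that here the spreading creates no bias, and $\omega$ and $r$ can stay fixed. Offspring of one particle then separate at once by a distance of order one. With a vanishing variance they would need about $\log(1/\omega)$ steps to separate, and selection would keep reducing the population in the meantime.

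\section{Step One: Stability}

In this section we bound $\bar Q_{p,k}$ uniformly on $\Lambda$. By \eqref{eq.dual} there are two tasks. We need mixing estimates for the posterior law of the trajectory, and smoothing estimates for the backward kernel $R$.

Apply (H3) with $\epsilon=r/16$. Put $\theta=\max(\lambda,\vartheta)^{1/4}$ and
\[
b_p=\sum_{j\in\mathbb Z}\theta^{|j-p|}\ell_j\geq a_p\geq1.
\]
By (B) and Jensen's inequality, for every $t>0$,
\begin{equation}\label{eq.mgf}
\E\exp\Big(\sum_jc_j\ell_j\Big)\leq\exp\Big(C_t\sum_jc_j\Big)\quad\text{whenever }0\leq c_j\leq t.
\end{equation}
In particular $\sup_p\E e^{tb_p}<\infty$ for every $t$.

On $\Sigma$ define $x_j=\chi(S^js)$, $\mathcal F_p=\sigma(s_i:i\leq p)$ and
\[
\nu_k(ds)=\rho_k(\one)^{-1}\prod_{j=0}^kg_j(x_j)\,\nu(ds).
\]
Under $\nu_k$ the point $x_k$ has law $\pi_k$. A \emph{past} at time $p$ is an admissible sequence $\ba=(s_i)_{i\leq p}$. Let $\nu^{\ba}$ be the law of its continuation by the transition probabilities $e^\phi$. Let $\nu_k^{\ba}$ be the probability proportional to $\prod_{j=0}^kg_j(x_j)\,\nu^{\ba}$. This is a version of $\nu_k(\,\cdot\mid\mathcal F_p)$. Fix $N$ such that any symbol can be reached from any other in exactly $N$ steps.

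\begin{lemma}\label{lem.gibbs}
Let $0\leq p\leq k$, and let $\ba,\ba'$ be pasts at time $p$.
\begin{itemize}
\item[(i)] The laws of the tail $(s_i)_{i\geq p+N}$ under $\nu^{\ba}_k$ and $\nu_k^{\ba'}$ are within a factor $e^{Cb_p}$.
\item[(ii)] The restrictions of $\nu_k$ and $\nu_p$ to $\mathcal F_p$ are within a factor $e^{Cb_p}$.
\item[(iii)] If $\ba$ and $\ba'$ agree on $[p-L,p]$, with $L\geq0$, then the laws of $(s_i)_{i>p}$ under $\nu^{\ba}_k$ and $\nu_k^{\ba'}$ are at total variation distance at most $C\theta^Lb_{p-L}$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Fix an admissible finite word starting at position $p+N$. Its probability under $\nu^{\ba}$ is a sum over the words that connect it to $\ba$. There is at least one such word and there are at most $C$. Each term is a product of factors $e^\phi$. By (H3)(iii), any two of these products are within a factor $C$, even for different pasts. So the laws of the tail under $\nu^{\ba}$ and $\nu^{\ba'}$ are within a factor $C$.

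By (H3)(i), $\log g_j(x_j)$ differs by at most $C\ell_j\vartheta^{|j-p|}$ from a function of the past if $j\leq p$, and from a function of the tail if $j>p$. Hence $\prod_{j\leq p}g_j(x_j)$ is within a factor $e^{Cb_p}$ of a function of the past. Likewise $\prod_{p<j\leq k}g_j(x_j)$ is within that factor of a function $H$ of the tail. The function of the past cancels in the normalisation, and (i) follows.

(ii) The density of $\nu_k$ with respect to $\nu_p$ on $\mathcal F_p$ is proportional to $\nu_p^{\ba}\big[\prod_{p<j\leq k}g_j(x_j)\big]$. This is within a factor $e^{Cb_p}$ of $\nu_p^{\ba}[H]$. By (i) for $\nu_p$, any two values of the density are therefore within a factor $e^{Cb_p}$. Since the density has mean one, (ii) follows.

(iii) The two pasts admit the same futures $\mathbf t$. By (H3)(iii), the laws of $\mathbf t$ under $\nu^{\ba}$ and $\nu^{\ba'}$ are within a factor $\exp(C\vartheta^L)$. Consider
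\[
D_j(\mathbf t)=\log g_j(x_j(\ba\mathbf t))-\log g_j(x_j(\ba'\mathbf t)).
\]
By (H3)(i), $|D_j|\leq C\ell_j\vartheta^{j-p+L}$, and the oscillation of $D_j$ is at most $C\ell_j\vartheta^{p-j}$. Either bound is trivial when its exponent is negative. The larger exponent is at least $L/2$ and at least $|j-p+L|$, hence at least the average of these two numbers. So $\sum_jD_j$ has oscillation at most $C\theta^Lb_{p-L}$. The two laws in (iii) are thus within a factor $\exp(C\theta^Lb_{p-L})$, which implies the claim.
\end{proof}

The next proof is a simple form of the coupling method for chains with long memory \cite{BFG}. It gives the moment bounds that we need when the $\ell_j$ are unbounded.

\begin{lemma}\label{lem.forget}
There are random variables $\beta_{p,k}$, determined by the $\ell_j$, with $\|\beta_{p,k}\|_q\leq C_qe^{-c_q\sqrt{k-p}}$ for every $q$, such that for every past $\ba$ at time $p\leq k$,
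\[
\big|\nu_k^{\ba}[\varphi(x_k)]-\pi_k(\varphi)\big|\leq\beta_{p,k}\|\varphi\|.
\]
\end{lemma}
\begin{proof}
Let $L$ be the largest integer with $L(L+N)\leq k-p$. If $L=0$, take $\beta_{p,k}=2$. Otherwise put $p_i=p+i(L+N)$. Generate two sequences with laws $\nu_k^{\ba}$ and $\nu_k^{\ba'}$, one block $(p_i,p_{i+1}]$ at a time, for $0\leq i<L$.

By Lemma \ref{lem.gibbs}(i), whatever the two pasts at time $p_i$, we can make the sequences agree on $[p_i+N,p_{i+1}]$ with probability at least $e^{-Cb_{p_i}}$. At the first success we couple the entire futures. By Lemma \ref{lem.gibbs}(iii) this fails with probability at most $C\theta^Lb_{p_i}$. If it does not fail, the sequences agree on $[k-L,\infty)$, and the two values of $x_k$ differ by at most $C\vartheta^L$. Averaging over $\ba'$ with respect to $\nu_k$ gives the inequality, with
\[
\beta_{p,k}=2\exp\Big(-\sum_{i<L}e^{-Cb_{p_i}}\Big)+C\theta^L\sum_{i<L}b_{p_i}.
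\]
By \eqref{eq.mgf}, $\E\exp(\sum_{i<L}b_{p_i})\leq e^{C'L}$. So outside an event of probability $e^{-L}$ we have $\sum_{i<L}b_{p_i}\leq(C'+1)L$, and then $\sum_{i<L}e^{-Cb_{p_i}}\geq cL$ by convexity. Hence $\|\beta_{p,k}\|_q\leq C_qe^{-c_qL}$.
\end{proof}

We turn to the backward kernel.

\begin{lemma}\label{lem.back}
There is $\varrho=C_1r$ such that the following hold for bounded measurable $f\geq0$, $z\in\Lambda$ and $t\geq1$.
\begin{itemize}
\item[(i)] $c\,A_{r/4}f(T^{-t}z)\leq R^tf(z)\leq C\,A_\varrho f(T^{-t}z)$.
\item[(ii)] If $1\leq i\leq t$ and $d_u(T^{i-t}z,T^{i-t}z')\leq r$, then $|R^tf(z)-R^tf(z')|\leq Ce^{-ci}A_\varrho f(T^{-t}z)$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $z_0=z,z_1,\ldots$ be the chain with kernel $R$. Its jumps $\tau_j=d_u(z_j,T^{-1}z_{j-1})$ are at most $2r$. By \eqref{eq.contract},
\begin{equation}\label{eq.drift}
d_u(z_t,T^{-t}z)\leq C\sum_{j=1}^t\lambda^{t-j}\tau_j,
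\end{equation}
with $C$ depending only on $T$. Applying \eqref{eq.gamma} to the last jump gives the upper bound.

For fixed $\eta>0$, each jump is shorter than $\eta$ with conditional probability bounded below. So, for fixed $N_1$, the last $N_1$ of the jumps $\tau_1,\ldots,\tau_{t-1}$ are all shorter than $\eta$ with probability at least $c$. If there are fewer than $N_1$ jumps we require this of all of them. For $N_1$ large and $\eta$ small, this event implies $d_u(T^{-1}z_{t-1},T^{-t}z)\leq r/4$. Then \eqref{eq.gamma} gives the lower bound.

(ii) Run chains from $z$ and $z'$. By \eqref{eq.contract} and \eqref{eq.drift}, at every step $j\geq t-i$ both are within leaf distance $C'r$ of $T^{-j}z$, however they are coupled. Here $C'$ depends only on $T$. Choose $N_2$ so that $T^{-N_2}$ reduces leaf distances of at most $2C'r$ to at most $r/8$. By (i), from any such pair of positions, the two laws after $N_2$ further steps both dominate $c\,m$ on a common ball of radius $r/8$.

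Thus, after step $t-i$, the chains can be made to coalesce with probability bounded below in each block of $N_2$ steps. They differ at step $t-1$ with probability at most $Ce^{-ci}$. At that step, $0\leq Rf\leq CA_\varrho f(T^{-t}z)$ at every possible position of either chain, provided $C_1$ is large. This proves (ii).
\end{proof}

We take $r$ so small that $\varrho+r\leq r_0$. The following is the key estimate of the paper.

\begin{proposition}\label{prop.stable}
There are random variables $\delta_{p,k}$, determined by the $\ell_j$, with $\delta_{k,k}=2$ and $\|\delta_{p,k}\|_q\leq C_qe^{-c_q\sqrt{k-p}}$ for every $q$, such that for $0\leq p\leq k$ and every $x\in\Lambda$,
\begin{equation}\label{eq.stable}
e^{-Cb_p}\leq\bar Q_{p,k}\one(x)\leq e^{Cb_p},\qquad\big|\bar Q_{p,k}(\varphi-\pi_k(\varphi))(x)\big|\leq\delta_{p,k}\|\varphi\|.
\end{equation}
\end{proposition}
\begin{proof}
The case $p=k$ is trivial, so let $p<k$. Let $f\geq0$ be bounded and measurable. For each $j$, let $\tilde x_j$ be the value of $x_j$ when the symbols after time $j$ are replaced by a fixed admissible continuation of $s_j$. Then $\tilde x_j$ is $\mathcal F_j$-measurable, and $d_u(\tilde x_j,x_j)\leq\epsilon=r/16$ by (H3)(ii).

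We first show that for every radius $s\in[r/4,\varrho]$,
\begin{equation}\label{eq.compare}
e^{-Cb_p}\pi_p(f)\leq\nu_k[A_sf(x_p)]\leq e^{Cb_p}\pi_p(f).
\end{equation}
By Lemma \ref{lem.gibbs}(ii),
\[
\nu_k[A_sf(x_p)]\leq\nu_k[A_{s+\epsilon}f(\tilde x_p)]\leq e^{Cb_p}\nu_p[A_{s+\epsilon}f(\tilde x_p)]\leq e^{Cb_p}\pi_p(A_{s+2\epsilon}f).
\]
In the same way $\nu_k[A_sf(x_p)]\geq e^{-Cb_p}\pi_p(A_{s-2\epsilon}f)$. For $s'=s\pm2\epsilon$, Lemma \ref{lem.transport} gives
\[
\pi_p(A_{s'}f)=\int\pi_p(dx)\,f(x)\int_{B_u(x,s')}\Delta_p(x,y)\,m(dy).
\]
By \eqref{eq.Delta} the inner integral is within a factor $e^{Cb_p}$ of one. This proves \eqref{eq.compare}.

Put $F=R^{k-p}f(x_k)$. By \eqref{eq.dual}, $\pi_p(f\bar Q_{p,k}\one)=\nu_k[F]$. Since $T^{p-k}x_k=x_p$, Lemma \ref{lem.back}(i) and \eqref{eq.compare} show that this is within a factor $e^{Cb_p}$ of $\pi_p(f)$.

Next put $\bar\varphi=\varphi-\pi_k(\varphi)$, $j=\lceil(p+k)/2\rceil$ and $\tilde F=R^{k-p}f(T^{k-j}\tilde x_j)$. Lemma \ref{lem.back}, with $t=k-p$ and $i=j-p$, gives
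\[
|F-\tilde F|\leq Ce^{-c(j-p)}A_\varrho f(x_p),\qquad0\leq\tilde F\leq CA_\varrho f(x_p).
\]
As $\tilde F$ is $\mathcal F_j$-measurable, Lemma \ref{lem.forget} gives $|\nu_k[\bar\varphi(x_k)\tilde F]|\leq\beta_{j,k}\|\varphi\|\,\nu_k[\tilde F]$. Using \eqref{eq.dual} and \eqref{eq.compare} again,
\[
|\pi_p(f\bar Q_{p,k}\bar\varphi)|=|\nu_k[\bar\varphi(x_k)F]|\leq\delta_{p,k}\|\varphi\|\,\pi_p(f),\qquad\delta_{p,k}=e^{Cb_p}\big(\beta_{j,k}+e^{-c(j-p)}\big).
\]
The moment bound on $\delta_{p,k}$ follows from the Cauchy--Schwarz inequality.

Since $f\geq0$ was arbitrary, \eqref{eq.stable} holds for $\pi_p$-almost every $x$. By (H1) and the uniform convergence of the product in \eqref{eq.Delta}, each kernel $Q_i$ maps continuous functions on $\Lambda$ to continuous functions. As $\pi_p$ has support $\Lambda$, \eqref{eq.stable} holds everywhere.
\end{proof}

\section{Step Two: Error Bounds and the Limit in Distribution}

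We now prove parts (a)--(c) of Theorem \ref{thm.main}. Put
\[
\Xi_k=\sum_{p=0}^ke^{Cb_p}\delta_{p,k},
\]
with $C$ large enough for the estimates below. Then $\Xi_k\geq e^{Cb_k}$. By Proposition \ref{prop.stable} and \eqref{eq.mgf}, $\sup_k\|\Xi_k\|_q<\infty$ for every $q$. We fix the observations, and write $\mathcal G_p$ for the $\sigma$-algebra generated by the algorithm up to time $p$, with $\mathcal G_{-1}$ trivial.

\begin{proof}[Proof of Theorem \ref{thm.main}(a)]
For a probability $\eta$ on $\Lambda$ let $\Phi_{p,k}(\eta)=\eta\bar Q_{p,k}/\eta(\bar Q_{p,k}\one)$. By \eqref{eq.stable}, for every $\eta$,
\begin{equation}\label{eq.anyeta}
|\Phi_{p,k}(\eta)(\varphi)-\pi_k(\varphi)|\leq e^{Cb_p}\delta_{p,k}\|\varphi\|.
\end{equation}
We have $\Phi_{0,k}(\bar\pi^n_0)=\pi_k$, and $\Phi_{p,k}(\bar\pi^n_p)=\Phi_{p-1,k}(\pi^n_{p-1})$ for $p\geq1$. Summing the differences $\Phi_{p,k}(\pi^n_p)-\Phi_{p,k}(\bar\pi^n_p)$ therefore gives
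\begin{equation}\label{eq.telescope}
\pi^n_k(\varphi)-\pi_k(\varphi)=\sum_{p=0}^k\frac{(\pi^n_p-\bar\pi^n_p)(f_p)}{\pi^n_p(\bar Q_{p,k}\one)},\qquad f_p=\bar Q_{p,k}\big(\varphi-\Phi_{p,k}(\bar\pi^n_p)(\varphi)\big).
\end{equation}
The function $f_p$ is $\mathcal G_{p-1}$-measurable. By \eqref{eq.stable} and \eqref{eq.anyeta} it is bounded by $e^{Cb_p}\delta_{p,k}\|\varphi\|$, and the denominator is at least $e^{-Cb_p}$. Given $\mathcal G_{p-1}$, the numerator is an average of $n$ independent centred variables. By Hoeffding's inequality its $L^q$ norm is at most $C_qn^{-1/2}\sup|f_p|$. Summing over $p$ proves (a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.main}(b)]
By induction on $p$ and Chebyshev's inequality, $\pi^n_p(f)$ and $\bar\pi^n_p(f)$ converge in probability to $\pi_p(f)$ for every bounded measurable $f$. Put $V^n_p=\sqrt n(\pi^n_p-\bar\pi^n_p)$ and $\bar\varphi=\varphi-\pi_k(\varphi)$. The denominators in \eqref{eq.telescope} tend to one. Also $f_p-\bar Q_{p,k}\bar\varphi$ is a multiple of $\bar Q_{p,k}\one$, with a coefficient that tends to zero. Hence
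\[
\sqrt n\,(\pi^n_k(\varphi)-\pi_k(\varphi))-\sum_{p=0}^kV^n_p(\bar Q_{p,k}\bar\varphi)\longrightarrow0\quad\text{in probability}.
\]
For bounded $f$, Taylor expansion shows that $\E_Y[e^{iV^n_p(f)}\mid\mathcal G_{p-1}]$ converges in probability to the constant $\exp(-\frac12\mathrm{Var}_{\pi_p}(f))$. Conditioning successively, we see that the terms of the sum converge jointly to independent normal variables. Since $\pi_p(\bar Q_{p,k}\bar\varphi)=0$, the limiting variance is
\begin{equation}\label{eq.variance}
\sigma_k^2(\varphi)=\sum_{p=0}^k\pi_p\big((\bar Q_{p,k}\bar\varphi)^2\big).
\end{equation}
The term $p=k$ gives the lower bound, and \eqref{eq.stable} gives the upper bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.main}(c)]
Let $p\geq1$. Given $\mathcal G_{p-1}$, the negative binomial variable $N_p$ satisfies
\[
\E_Y\Big[\frac{n-1}{N_p-1}\,\Big|\,\mathcal G_{p-1}\Big]=\alpha_p,\qquad\E_Y\Big[\frac{(n-1)(n-2)}{(N_p-1)(N_p-2)}\,\Big|\,\mathcal G_{p-1}\Big]=\alpha_p^2,
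\]
and it is independent of the accepted points. The first identity gives $\E_Y[\rho^n_p(f)\mid\mathcal G_{p-1}]=\rho^n_{p-1}(Q_pf)$. Unbiasedness now follows from Lemma \ref{lem.dual}.

Put $Z_p=\rho^n_p(Q_{p+1}\cdots Q_k\one)$ and $Z_{-1}=\rho_k(\one)$. Then
\[
\frac{Z_p}{Z_{p-1}}=\frac{n-1}{\alpha_p(N_p-1)}\cdot\frac{\pi^n_p(\bar Q_{p,k}\one)}{\bar\pi^n_p(\bar Q_{p,k}\one)},
\]
where the first factor is absent for $p=0$. The two factors are conditionally independent. The first has conditional second moment at most $(n-1)/(n-2)\leq1+3/n$. By \eqref{eq.stable}, the second has conditional second moment at most $1+e^{Cb_p}/n$. Hence $\E_Y[Z_p^2]\leq e^{\Xi_p/n}\,\E_Y[Z_{p-1}^2]$. Since $Z_k=\rho^n_k(\one)$, this proves (c).
\end{proof}

The approximation also forgets its initialisation, so samples from $\mu$ are not needed in the long run.

\begin{corollary}\label{cor.start}
Start the recursion at time $p$ from any $n$ points of $\Lambda$, for example $n$ copies of a periodic point. Then for all $k\geq p$ and $q\geq1$,
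\[
\|\pi^n_k(\varphi)-\pi_k(\varphi)\|_q\leq C_q\big(n^{-1/2}+e^{-c_q\sqrt{k-p}}\big)\|\varphi\|.
\]
\end{corollary}
\begin{proof}
The terms of \eqref{eq.telescope} with index greater than $p$ sum to $\pi^n_k(\varphi)-\Phi_{p,k}(\pi^n_p)(\varphi)$. Bound them as in the proof of (a), and apply \eqref{eq.anyeta} with $\eta=\pi^n_p$.
\end{proof}

\section{Step Three: Exact Implementation at Linear Cost}

A trial involves a point on an unknown manifold and an infinite product. Neither has to be computed exactly, because the only output of a trial is a decision to accept or reject. We store each point by a finite description, and refine it until the decision is certain. This is the principle of the series method \cite{Devroye}. The refinement is a shadowing iteration in the spirit of \cite{HYG}.

We charge one unit for an arithmetic operation, a comparison, an elementary function, a memory access, a uniform random number, an initial sample, or an evaluation of $T$, $T^{-1}$, $DT$ or some $g_j$. The algorithm is given the constants in the error bounds below. It is also given a finite table of approximations to the splitting, of a fixed accuracy that depends only on $T$.

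Consider a point $x$ of $\pi^n_k$, with ancestors $v_0,\ldots,v_k=x$. Its \emph{record} is the list $\hat v_0,\ldots,\hat v_k$ of their rough positions. The record is extended when needed by $\hat v_j=v_j=T^jv_0$ for $j<0$. A trial point $y\in\mathcal D$ is described by this record, the subspace $\hat E$ and the vector $w$. If $Ty$ is accepted, we store $w$ and a pointer to the parent. We have $d_u(T^{-1}v_{j+1},v_j)\leq5r$ and $d_u(y,x)\leq5r$. So \eqref{eq.contract} gives
\begin{equation}\label{eq.record}
|T^{j-k}y-\hat v_j|\leq C_2r\qquad\text{for all }j\leq k.
\end{equation}

\begin{lemma}\label{lem.refine}
Let $r$ be small enough and let $L\geq1$. From the description of $y$ one can compute all the points $T^{-i}y$ and spaces $E^u_{T^{-i}y}$, $-1\leq i\leq L$, with error at most $C\lambda^L$, in at most $CL^2$ operations. The same holds for the initial points.
\end{lemma}
\begin{proof}
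Write $y_j=T^{j-k}y$, and let $\Pi^s,\Pi^u$ be the projections of the splitting. Choose adapted norms $|\cdot|_z$ on $E^s_z$ and $E^u_z$, uniformly equivalent to the Euclidean norm, in which $DT|E^s$ and $DT^{-1}|E^u$ have norm at most $\lambda_1<1$. Put
\[
\|e\|_z=\max\big(|\Pi^se|_z,\ \beta|\Pi^ue|_z\big),
\]
where $\beta>0$ is so small that $\beta|P_ze|_z\leq|e|_z$ for all $z\in\Lambda$ and $e\in E^s_z$. Since $(I-P_z)e=\Pi^se-P_z\Pi^se$, we have
\begin{equation}\label{eq.end}
\|(I-P_z)e\|_z\leq|\Pi^se|_z\qquad\text{for all }e\in\mathbb R^d.
\end{equation}

Let $\eta>0$. By uniform continuity and \eqref{eq.record}, for small $r$ there is a finite table with the following property. From $\hat v_j$ alone it returns matrices $S_j$, $U_j$ and a subspace, which are within $\eta$ of $\Pi^s_{y_j}$, $\Pi^u_{y_j}DT(y_j)^{-1}$ and $E^u_{y_j}$ respectively.

Start from $z_j=\hat v_j$ for $j\leq k$. A \emph{sweep} makes the simultaneous replacements
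\begin{align*}
z_j&\leftarrow z_j+S_j(Tz_{j-1}-z_j)+U_j(z_{j+1}-Tz_j),\qquad j<k,\\
z_k&\leftarrow Tz_{k-1}+w-\hat P(Tz_{k-1}-\hat v_k).
\end{align*}
The orbit $(y_j)$ is fixed by a sweep. Put $e_j=z_j-y_j$ and $\|e\|=\sup_j\|e_j\|_{y_j}$. Note that $\|\hat P-P_y\|=O(r)$. After a sweep the errors are
\[
\Pi^sDT(y_{j-1})e_{j-1}+\Pi^uDT(y_j)^{-1}e_{j+1}\quad(j<k),\qquad(I-P_y)DT(y_{k-1})e_{k-1}\quad(j=k),
\]
up to remainders $O((\eta+r+\|e\|)\|e\|)$, with constants depending only on $T$. By the choice of norms and \eqref{eq.end}, the displayed terms have norm at most $\lambda_1\|e\|$. Initially $\|e\|=O(r)$. So for small $\eta$ and $r$, every sweep multiplies $\|e\|$ by at most $\lambda_2=(1+\lambda_1)/2$.

After $t$ sweeps, $z_j$ depends only on starting values with index at least $j-t$. The values $z_{k-2L},\ldots,z_k$ can therefore be found in $O(t(t+L))$ operations, with error $O(\lambda_2^t)$.

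To obtain the unstable spaces, push the tabulated subspace at index $k-2L$ forward by the matrices $DT(z_j)$. With $y_j$ in place of $z_j$, hyperbolicity would give an error of at most $C\lambda^L$ at all indices $j\geq k-L$. The action of these matrices on subspaces is uniformly Lipschitz in both arguments. Using $z_j$ therefore adds an error of at most $C^L\lambda_2^t$. Take $t$ to be a large fixed multiple of $L$. One more application of $T$ and $DT$ deals with $i=-1$.

For an initial point the backward orbit is computed directly, and the spaces are found in the same way.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.main}(d)]
The initial step costs $O(n)$. Consider a trial in step $k+1$, with acceptance probability $p=G/M_{k+1}$. The parent $x$ is an initial point or the image of an earlier trial point. So Lemma \ref{lem.refine} applies to both $x$ and $y$.

In $\log\Delta_k(x,y)$, keep the terms with $j\leq L$ and evaluate them at the computed points and spaces. The error is at most
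\[
C\sum_{j>L}\lambda^j\ell_{k-j}+C\lambda^L\sum_{j=0}^{L}\ell_{k-j}\leq C\lambda^{L/2}a_k.
\]
The error in $\log g_{k+1}(Ty)$ is at most $C\lambda^L\ell_{k+1}$. The fraction in \eqref{eq.weight} is a bounded Lipschitz function of $x$, $y$, $E^u_x$ and $E^u_y$. The rest of $p$ is the exponential of a number that is nonpositive when $C_0$ is large, and we cap its computed value at zero. In $O(L^2)$ operations we thus obtain $p_L$ with
\[
|p_L-p|\leq\varepsilon_L:=Ca_{k+1}\lambda^{L/2}.
\]

Draw $V$ uniformly on $[0,1]$. Compute $p_1,p_2,\ldots$ until $|V-p_L|>\varepsilon_L$, and accept if $V<p_L$. Almost surely this terminates and gives exactly the decision $V<p$. Going beyond level $L$ requires $|V-p|\leq2\varepsilon_L$, which has probability at most $4\varepsilon_L$. So the expected cost of a trial is at most
\[
C+C\sum_{L\geq1}(L+1)^2\varepsilon_L\leq Ca_{k+1}.
\]
For an accepted point, the data in \eqref{eq.rough} come from Lemma \ref{lem.refine} with a fixed $L$. By \eqref{eq.accept} and Wald's identity, the expected cost of the step is at most $ne^{Ca_{k+1}}\leq n\,\Xi_{k+1}$.
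\end{proof}

\begin{remark}
Reading off $\pi^n_k(\varphi)$ with error $n^{-1/2}$ costs $O(n\log^2n)$, by Lemma \ref{lem.refine}. The logarithms can be removed by randomisation, as in \cite{RG}. Let $v^{(L)}$ be the approximation of level $L$ to a point $v$, and let $\tau$ be independent with $\mathbb P(\tau\geq L)=\lambda^{L/2}$. Then
\[
\varphi(v^{(1)})+\sum_{L=1}^\tau\lambda^{-L/2}\big(\varphi(v^{(L+1)})-\varphi(v^{(L)})\big)
\]
has mean $\varphi(v)$, is bounded by $C\|\varphi\|$, and has bounded expected cost. Using it independently for each point preserves the bound in (a) and the unbiasedness in (c).
\end{remark}

\begin{remark}
The records grow with time. If exact unbiasedness is not required, one can run two staggered copies of the algorithm, restart each every $C\log^2n$ steps, and report the older one. By Corollary \ref{cor.start} the mean square error is still $O(1/n)$ uniformly in time. Apart from the observations, only $O(n\log^2n)$ numbers are then stored.
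\end{remark}

\section{Conclusions}

A deterministic signal on a mixing hyperbolic attractor can be filtered with the guarantees known for strongly mixing random signals. The error is of order $n^{-1/2}$ for all time, its fluctuations are Gaussian, the likelihood estimate is unbiased, and the cost is linear in $n$. The spatial extent of the generalised particles is what makes this possible. It lies along the unstable manifolds and does not shrink with $n$.

The constants depend on the map and on the strength of the observations, and we have not tried to make them small. In particular, we make no claim of uniformity in the dimension. The proof uses uniform hyperbolicity and a prior with a regular density with respect to $\mu$. It does not cover autonomous flows, which have a neutral direction, or attractors such as those of Lorenz and H\'enon. These are left as open problems.

\appendix
\section{Appendix}
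\subsection{Flat schemes}

A \emph{flat scheme} with covariance $\Omega$ is a sequence of empirical measures $\eta^n_k$ of $n$ points with two properties. First, $\eta^n_k$ is computed from $Y_1,\ldots,Y_k$ and from random numbers independent of $(X,Y)$. Second, with $\mathcal N\varphi(x)=\E\varphi(x+\zeta)$ and $\zeta\sim\mathcal N(0,\Omega)$,
\begin{equation}\label{eq.flat}
\E_Y[\eta^n_k(\varphi)\mid\eta^n_0,\ldots,\eta^n_{k-1}]=\frac{\eta^n_{k-1}\big((g_k\,\mathcal N\varphi)\circ T\big)}{\eta^n_{k-1}(g_k\circ T)},\qquad k\geq1.
\end{equation}
The right side is the weighted Gaussian mixture before the correction step. The points of $\eta^n_k$ are the means after that step.

The model in Proposition \ref{prop.flat} is the following. Let $d=2D$. Let $T$ act on each consecutive pair of coordinates of $\mathbb T^d$ by $A=\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$, and let $\pi_0=\mu$ be Lebesgue measure. The observations are
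\[
Y_k^a=e^{2\pi iX_k^a}+W_k^a,\qquad a=1,\ldots,d,
\]
where the $W^a_k$ are independent standard Gaussian vectors in $\mathbb C=\mathbb R^2$.

\subsection{Proof of Proposition \ref{prop.flat}}

Let $\mathcal E$ be the supremum in the proposition. We first bound a relative entropy by $\mathcal E$. Let $g_y(x)$ be the density of an observation at $y$ given the state $x$. Define the probability densities $p_k(y)=\pi_k(g_y\circ T)$ and $\hat p_k(y)=\eta^n_k(g_y\circ T)$. Given $Y_1,\ldots,Y_k$ and the random numbers, $Y_{k+1}$ has density $p_k$. Relative entropy is at most the $\chi^2$ divergence, so
\[
\E\log\frac{p_k(Y_{k+1})}{\hat p_k(Y_{k+1})}\leq\E\int\frac{(p_k-\hat p_k)^2}{\hat p_k}\,dy\leq\mathcal E\int\frac{\|g_y\circ T\|^2}{\inf g_y}\,dy=C_d\,\mathcal E.
\]
The last integral is finite because the integrand is at most $C_de^{-|y|^2/2+C_d|y|}$.

Let $\mathbb P_L$ be the law of $(Y_1,\ldots,Y_L)$. Given $\eta^n_0$, let $\mathbb Q_L$ be the law of the same observations when the signal is
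\[
X_0\sim\eta^n_0,\qquad X_1=TX_0,\qquad X_{k+1}=T(X_k+\zeta_k)\quad(k\geq1),
\]
with independent $\zeta_k\sim\mathcal N(0,\Omega)$. Iterating \eqref{eq.flat} shows that the mean of $\prod_{k<L}\hat p_k(Y_{k+1})$, given $Y$ and $\eta^n_0$, is the density of $\mathbb Q_L$ at the observations. By Jensen's inequality,
\begin{equation}\label{eq.KL}
\E\,\mathrm{KL}(\mathbb P_L\|\mathbb Q_L)\leq C_d\,L\,\mathcal E.
\end{equation}
Let $\omega$ be the largest diagonal entry of $\Omega$. We may assume that it occurs in the first pair of coordinates.

\emph{A large variance is detected in two steps.} Modulo one,
\[
\zeta_1^1=X_2^1-X_2^2-X_1^1,\qquad\zeta_1^1+\zeta_1^2=X_2^2-X_1^1-X_1^2.
\]
One of the two left sides has variance $v\geq\omega/4$. In the corresponding right side, replace each $X^a_k$ by $\arg(Y^a_k)/2\pi$, and call the result $\Theta$. The replacement adds three independent symmetric errors $\varepsilon$, independent of the signal, each with $\E\cos2\pi\varepsilon=c_0>0$. So $\cos2\pi\Theta$ has mean $c_0^3$ under $\mathbb P_2$ and mean $c_0^3e^{-2\pi^2v}$ under $\mathbb Q_2$. Pinsker's inequality and \eqref{eq.KL} give
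\begin{equation}\label{eq.large}
\mathcal E\geq c_d\min(\omega,1)^2.
\end{equation}

\emph{A small variance leaves too few trajectories.} Put $L=\lceil16\log(8n)/D\rceil$, and for $x\in\mathbb T^d$ let
\[
S_x=\sum_{k=1}^L\sum_{a\text{ odd}}\mathrm{Re}\big(Y^a_ke^{-2\pi i(T^kx)^a}\big)=\sum_{k=1}^L\sum_{a\text{ odd}}\cos2\pi(X_k-T^kx)^a+Z_x.
\]
Here $Z_x\sim\mathcal N(0,DL)$ is independent of the signal.

Under the true model, the cosines in each pair of coordinates have as frequencies the first rows of $A,A^2,\ldots,A^L$. Their first entries $2,5,13,\ldots$ at least double at each step, so no nonempty signed sum of these rows vanishes. Hence every nonempty product of distinct cosines has mean zero. Using $e^{tu}\leq\cosh t+u\sinh t$ for $|u|\leq1$, we get
\[
\E e^{tS_x}\leq(\cosh t)^{DL}e^{t^2DL/2}\leq e^{t^2DL}.
\]
Let $\mathcal B$ be the event that $S_x\geq DL/2$ for at least one of the $n$ points $x$ of $\eta^n_0$. Taking $t=1/4$ gives $\mathbb P_L(\mathcal B)\leq ne^{-DL/16}\leq1/8$.

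Now suppose that $2\pi^29^L\omega\leq1/16$, and consider the perturbed signal with $X_0=x$. The row sums of $A^j$ are at most $3^j$. So for $k\leq L$, each $(X_k-T^kx)^a$ is, modulo one, a centred Gaussian variable of variance at most $9^L\omega$. Each cosine therefore has mean at least $15/16$. By Markov's inequality their sum is at least $DL/2$ with probability at least $7/8$. Since $Z_x\geq0$ with probability $1/2$, we get $\mathbb Q_L(\mathcal B)\geq3/8$. Pinsker's inequality and \eqref{eq.KL} then give $\mathcal E\geq c_d/L$.

If instead $2\pi^29^L\omega>1/16$, then \eqref{eq.large} gives $\mathcal E\geq c_d81^{-L}$. In both cases $\mathcal E\geq c_d81^{-L}$. Since $32\log81<141$, the proposition follows. \qed

\end{document}
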